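# A short proof of the stability theorem for wave-absorbing controllers on a path graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinec, Herman and Šebek designed controllers that cancel the reflections of travelling waves in a chain of non-identical agents. This paper gives a short, self-contained proof of their stability theorem. As in their work, the wave transfer functions are assumed stable, and stability refers to the transfer functions from the reference to the outputs. When the controllers are written in terms of the waves arriving at each agent, one substitution solves the closed loop for any number of boundaries. With an absorber at either end, all gains are at most 2. Without one, the system is stable if the open-loop Nyquist plots avoid $(-\infty,-1/4]$, a condition also used in the original proof. We show that this condition cannot simply be omitted, and give an exact criterion for the cases that it leaves out.

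## 1. Introduction

Vehicle platoons and lumped flexible structures are commonly modelled on a path graph: the agents stand in a row, and each reacts to its nearest neighbours. Two basic questions are whether such a system is stable and whether its gains stay bounded as the row grows. The second property is called string stability [4].

One way to study both is to split each output into two waves that travel in opposite directions. This was developed for lumped mechanical systems by O'Connor [5] and for platoons of identical vehicles in [2]. Using waves as a linear change of variables is also standard in circuit theory [6], and [7] applies that viewpoint to the control of chains. For identical agents with open loop $M$, the stability condition $1/M\notin(-4,0)$ appears in [8] and is used in [9].

When the agents differ, the waves are partly reflected at so-called soft [3] and hard [1] boundaries. Martinec, Herman and Šebek [1] designed controllers that remove these reflections. Their main result, Theorem 5, asserts that the controlled system is stable, and that it is string stable if one end also absorbs. Its proof, the only one known to us, builds on the end reflections from [2], eight boundary transfer functions, and the forced response of an infinite chain. It goes through the end configurations for one soft boundary and leaves hard and multiple boundaries to analogy.

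The proof below needs none of these intermediate results. We define the waves arriving at an agent directly from the outputs, without assuming that they add up to the output of that agent. The closed-loop equation of the agent then says exactly that they do.

The contributions are: i) one identity that handles every type and number of boundaries (Lemma 1), ii) a short proof of the stability theorem for stable wave transfer functions, with a Nyquist condition needed only when neither end absorbs (Theorem 1), and iii) an exact criterion for that last case (Theorem 2). Lemma 1 and Theorem 1 make up the whole proof. Theorem 2 and the examples only delimit its hypotheses.

One hypothesis needs comment. The printed statement of [1, Theorem 5] mentions only stability of the wave transfer functions, and read in isolation its first assertion is false (Example 1). The text following it adds the Nyquist condition, and the proof in [1] uses that condition. Theorem 1 is the result with this hypothesis made explicit.

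## 2. System model

Following [1], the outputs of the agents $i=1,\dots,N$ satisfy, in the Laplace domain,

$$
X_i=M_i^{\rm L}\,(X_{i-1}-X_i+W_i^{\rm L})+M_i^{\rm R}\,(X_{i+1}-X_i+W_i^{\rm R}). \tag{1}
$$

The open loops $M_i^{\rm L},M_i^{\rm R}$ are nonzero real rational functions of $s$, and $W_i^{\rm L},W_i^{\rm R}$ are control inputs. Without end absorbers, $X_0=X_{\rm ref}$ is the reference and $X_{N+1}=X_N$. We put $M_N^{\rm R}=M_N^{\rm L}$. The controllers below have $W_N^{\rm R}=0$, so these conventions describe a last agent with only one neighbour.

Let $\mathbb C_+=\{s:\operatorname{Re}s>0\}$. A transfer function is *stable* if it is analytic and bounded on $\mathbb C_+$. Its supremum norm $\|\cdot\|_\infty$ is then its $L_2$-induced gain [10]. This is the notion called asymptotic stability in [1]. The system is *stable* if every $T_i=X_i/X_{\rm ref}$ is stable. It is *$L_2$ string stable* if the norms $\|T_i\|_\infty$ have a bound independent of $i$ and $N$.

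### 2.1. Wave transfer function

The *wave transfer function* (WTF) of an open loop $M$ is the root of modulus at most one of

$$
G+G^{-1}=2+\frac1M,\qquad\text{that is,}\qquad M=\frac{G}{(1-G)^2}. \tag{2}
$$

Such a root exists because the two roots have product one. We exclude the degenerate case of a constant $M\le-1/4$, in which both roots have modulus one for every $s$. By the maximum modulus principle, a stable WTF then satisfies

$$
|G(s)|<1\qquad(s\in\mathbb C_+). \tag{3}
$$

All WTFs are assumed stable from now on. The algebra takes place in the field of meromorphic functions on $\mathbb C_+$.

### 2.2. Soft and hard boundaries

Let $G_i$ and $H_i$ be the WTFs of $M_i^{\rm L}$ and $M_i^{\rm R}$, and put $H_0=G_1$ and $G_{N+1}=H_N=G_N$. When agent $i$ is fixed, we abbreviate the four WTFs around it, from left to right, as

$$
(F,G,H,K)=(H_{i-1},\,G_i,\,H_i,\,G_{i+1}).
$$

There is a *hard boundary* at the agent if $G\ne H$. There is a *soft boundary* to its left if $F\ne G$, and to its right if $H\ne K$. The boundaries are *isolated* if at most one of these three inequalities holds at each agent. The controllers of [1] are designed for isolated boundaries, but the proof below does not need this restriction.

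## 3. Mathematical description of the waves

For arbitrary outputs, define the waves arriving at agent $i$ from the left and from the right by

$$
A_i=\frac{G\,(X_{i-1}-FX_i)}{1-FG},\qquad
B_i=\frac{H\,(X_{i+1}-KX_i)}{1-HK}. \tag{4}
$$

For $F=G$, the first formula is [1, Eq. (44)]. Rearranging (4) gives

$$
X_{i-1}=\frac{A_i}{G}+F(X_i-A_i),\qquad
X_{i+1}=\frac{B_i}{H}+K(X_i-B_i). \tag{5}
$$

The waves $B_i$ and $A_{i+1}$ are formed from the same two outputs, and (4) also gives

$$
A_{i+1}=G_{i+1}(X_i-B_i),\qquad B_i=H_i(X_{i+1}-A_{i+1})\qquad(1\le i<N). \tag{6}
$$

These identities do not use the dynamics (1).

## 4. Controllers for the boundaries

### 4.1. Soft and hard boundary controllers

In terms of the arriving waves, the control laws are

$$
\begin{aligned}
W_i^{\rm L}&=(G-F)\,B_i+\frac{(H-G)(1-G)}{G(1-H)}\,A_i,\\
W_i^{\rm R}&=(H-K)\,A_i+\frac{(G-H)(1-H)}{H(1-G)}\,B_i .
\end{aligned} \tag{7}
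$$

The first terms are the soft-boundary law [1, Eq. (43)] and its mirror image. The second terms are the hard-boundary law [1, Eq. (48)] and its mirror image. Both inputs vanish at an agent that meets no boundary.

For comparison, take an isolated boundary with WTF $g$ on its left and $h$ on its right. If it is soft and lies between agents $\sigma$ and $\sigma+1$, then (4) turns (7) into

$$
W_\sigma^{\rm R}=\frac{g(g-h)}{1-g^2}(X_{\sigma-1}-gX_\sigma),\qquad
W_{\sigma+1}^{\rm L}=\frac{h(h-g)}{1-h^2}(X_{\sigma+2}-hX_{\sigma+1}). \tag{8}
$$

If it is hard and lies at agent $\eta$, then

$$
W_\eta^{\rm L}=\frac{(h-g)(X_{\eta-1}-gX_\eta)}{(1+g)(1-h)},\qquad
W_\eta^{\rm R}=\frac{(g-h)(X_{\eta+1}-hX_\eta)}{(1+h)(1-g)}.
$$

These are exactly the controllers of [1, Theorems 3 and 4].

**Lemma 1.** *Let the WTFs be stable. Under the control law (7), equation (1) for agent $i$ is equivalent to $X_i=A_i+B_i$.*

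*Proof.* Put $E=X_i-A_i-B_i$. By (5),

$$
X_{i-1}-X_i=\frac{1-G}{G}A_i-(1-F)(B_i+E).
$$

Add $W_i^{\rm L}$ and multiply by $M_i^{\rm L}=G/(1-G)^2$. This gives the first line below, and the second is its mirror image:

$$
\begin{aligned}
M_i^{\rm L}(X_{i-1}-X_i+W_i^{\rm L})&=\frac{A_i}{1-H}-\frac{GB_i}{1-G}-M_i^{\rm L}(1-F)E,\\
M_i^{\rm R}(X_{i+1}-X_i+W_i^{\rm R})&=\frac{B_i}{1-G}-\frac{HA_i}{1-H}-M_i^{\rm R}(1-K)E.
\end{aligned}
$$

The four fractions add up to $A_i+B_i$. Hence (1) reads

$$
c_iE=0,\qquad c_i=1+M_i^{\rm L}(1-F)+M_i^{\rm R}(1-K).
$$

It remains to check that $c_i\not\equiv0$. For real $s>0$ every WTF is real, since it is the only root of a real quadratic in the open unit disc. Each WTF thus lies in $(-1,1)$, and each open loop exceeds $-1/4$ by (2). Therefore $c_i(s)>1-\frac12-\frac12=0$. ∎

### 4.2. End absorbers

The absorbers on the first and last agents [1, Eqs. (52), (53)] add the inputs $G_1(X_1-G_1X_{\rm ref})$ and $(G_N-1)X_N$, respectively. In [1] neither agent has unequal left and right open loops, so the channel through which the input enters is immaterial. We include these inputs in $X_0$ and $X_{N+1}$, both in (1) and in (4):

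$$
\begin{aligned}
X_0&=X_{\rm ref}+(1-\rho_{\rm L})\,G_1(X_1-G_1X_{\rm ref}),\\
X_{N+1}&=X_N+(1-\rho_{\rm R})(G_N-1)X_N .
\end{aligned} \tag{9}
$$

Each of $\rho_{\rm L},\rho_{\rm R}$ is $0$ if the corresponding end has an absorber and $1$ otherwise.

### 4.3. Stability of the controlled system

The Nyquist plot of $M$ is the set of finite values $M(j\omega)$ for $\omega\in\mathbb R\cup\{\infty\}$. Put

$$
P_i=G_1G_2\cdots G_i,\qquad Q_i=H_iH_{i+1}\cdots H_N .
$$

**Theorem 1** (cf. [1, Theorem 5]). *Let the WTFs be stable. The closed loop (1), (7), (9) has a unique solution, given by*

$$
T_i=\frac{P_i+\rho_{\rm R}P_NQ_i}{1+\rho_{\rm L}\rho_{\rm R}P_NQ_0}. \tag{10}
$$

*i) If at least one end has an absorber, the system is stable and $\|T_i\|_\infty\le2$ for all $i$ and $N$. In particular, it is $L_2$ string stable.*

*ii) If neither end has an absorber, the system is stable provided that no open-loop Nyquist plot meets $(-\infty,-1/4]$.*

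*Proof.* By Lemma 1, every solution satisfies $X_i=A_i+B_i$. So (6) becomes

$$
A_{i+1}=G_{i+1}A_i,\qquad B_i=H_iB_{i+1}.
$$

Write $a=A_1/G_1$, so that $A_i=P_ia$.

At the last agent, (4) and (9) give $B_N=0$ with an absorber and $B_N=H_NX_N/(1+H_N)$ without one. In both cases $B_N=\rho_{\rm R}H_NA_N$, and hence $B_i=\rho_{\rm R}P_NQ_ia$.

At the first agent, (4) and (9) give $X_{\rm ref}=a$ with an absorber, and (5) gives $X_{\rm ref}=a+H_0B_1$ without one. Thus

$$
X_{\rm ref}=(1+\rho_{\rm L}\rho_{\rm R}P_NQ_0)\,a .
$$

By (3), the bracket has no zero in $\mathbb C_+$. So every solution is given by (10), and each $T_i$ is analytic on $\mathbb C_+$. The closed loop consists of $N$ linear equations in $N$ unknowns and has only the zero solution when $X_{\rm ref}=0$. Hence the solution exists.

The numerator of (10) has modulus at most 2. In case i) the denominator is 1, which proves the claim.

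In case ii) it suffices to show that $P_NQ_0$ stays away from $-1$ on $\mathbb C_+$. Suppose instead that $P_NQ_0\to-1$ along a sequence $s_n\in\mathbb C_+$. Pass to a subsequence on which $s_n$ converges in the Riemann sphere, say to $s_*$, and on which every WTF in this product converges. Each limit $g$ has modulus one, so $s_*\in j\mathbb R\cup\{\infty\}$ by (3). If some $g\ne1$, then by (2) the corresponding open loop satisfies

$$
M(s_*)=\frac{g}{(1-g)^2}=-\frac1{|1-g|^2}\le-\frac14, \tag{11}
$$

contrary to the hypothesis. So every $g$ equals 1 and $P_NQ_0\to1$, a contradiction. ∎

For one soft boundary, formula (10) and the deduction of i) from it are in [1, Appendix C]. What differs here is the derivation through Lemma 1 and the limit argument for ii). No separate conditions on properness, poles or zeros of the open loops are used.

### 4.4. Discussion of the hypotheses

The cases not covered by Theorem 1 can be decided exactly. Put $Z_k=H_{k-1}G_k$ for $1\le k\le N$, and $Z_{N+1}=-H_N$. The next two statements are proved in the Appendix.

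**Theorem 2.** *Let the WTFs be stable and let neither end have an absorber. Then the $Z_k$ extend continuously to $j\mathbb R\cup\{\infty\}$. The closed loop (1), (7), (9) is stable if and only if $Z_1=\dots=Z_{N+1}=1$ at every point of this set at which $Z_1\cdots Z_{N+1}=1$.*

The appendices of [1] work with the closed ray $(-\infty,-1/4]$, whereas [1, Lemma 2] is printed with the open ray. The open ray is also sufficient, apart from one exception at $s=0$, where stability can fail (Example 2).

**Corollary 1.** *Let the WTFs be stable. Suppose that every open loop $M$ is proper, has no imaginary-axis poles other than $0$, has a Nyquist plot that avoids $(-\infty,-1/4)$, and satisfies $M(0)\ne-1/4$. Then the closed loop without end absorbers is stable. The last condition holds automatically if $M$ contains an integrator.*

As in the proof in [1], these results concern the response to the reference. We make no claim about disturbances entering elsewhere. For isolated boundaries, the factor cancelled in Lemma 1 is

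$$
c_i=\frac{1-FK}{(1-G)(1-H)},
$$

so the cancellation hides no mode in $\mathbb C_+$. For non-isolated boundaries we have shown only that $c_i\not\equiv0$, and a practical design should also check its zeros. For combined boundaries, [1] refers to the dissertation [11]. We have not compared (7) with that treatment and claim no priority for the law.

## 5. Examples

The three examples show what goes wrong when hypotheses are removed. The Koebe function $z/(1-z)^2$ maps the unit disc conformally onto $\mathbb C\setminus(-\infty,-1/4]$. By (2), a WTF is therefore stable whenever its open loop maps $\mathbb C_+$ into this slit plane. This is the case in all three examples.

**Example 1 (no Nyquist condition).** Let every open loop have the form $k/s^2$, with possibly different gains $k>0$, and use no end absorber. For $N=1$ we get $T_1=k/(s^2+k)$, which is not stable.

The same happens for every $N$. For $0\le\omega\le2\sqrt k$, the WTF of $k/s^2$ at $j\omega$ is $\exp\!\big(-2j\arcsin(\omega/(2\sqrt k))\big)$. As $\omega$ runs from $0$ to $2\sqrt{k_{\min}}$, the phase of $P_NQ_0$ falls continuously from $0$ to below $-\pi$. At some interior frequency we thus have $Z_1\cdots Z_{N+1}=-P_NQ_0=1$, while $Z_{N+1}\ne1$. By Theorem 2, the system is not stable.

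**Example 2 (the endpoint $-1/4$).** Let $N=4$, with no end absorber. Give agents 1 and 2 the open loop $-1/(4(s+1))$, with WTF $g$. Give agents 3 and 4 the open loop $1/s$, with WTF $h$. Both Nyquist plots avoid the open ray. However, $g\to-1$ and $h\to1$ as $s\to0$, so

$$
T_4=\frac{g^2h^2(1+h)}{1+g^5h^4}
$$

is unbounded.

**Example 3 (adjacent boundaries).** When two boundaries share an agent, the specialised formulas (8) cannot replace (7). Let $N=5$, with both end absorbers, and let $h=\frac34\cdot\frac{1-s}{1+s}$. Use (2) to choose the open loops so that agent 3 has WTF $h$ and the other agents have WTF $-h$. Apply (8) verbatim at both soft boundaries.

Every agent except the third then obeys (7). As in the proof of Theorem 1, $A_3=h^3X_{\rm ref}$ and $B_3=0$. Put $S=X_2+X_4$. Equation (5) and the equation of agent 3 give

$$
S=\frac{1+h^2}{h}A_3-2hX_3,\qquad (h+h^{-1})X_3=S+\frac{2h^2}{1-h^2}(S-2hX_3).
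$$

Therefore

$$
T_3=\frac{h^3(1+h^2)^2}{1+2h^2+5h^4}.
$$

The denominator vanishes when $h^2=(-1\pm2j)/5$, and these values have $|h|=5^{-1/4}<3/4$. Since $h$ maps $\mathbb C_+$ onto the disc of radius $3/4$, $T_3$ has poles in $\mathbb C_+$. With the law (7), the same chain has $T_3=h^3$.

## 6. Conclusion

With the controllers (7), the equation of each agent states that its output is the sum of the two arriving waves. The closed loop then splits into two first-order recursions, whose solutions are products of WTFs. For stable WTFs, an end absorber removes the only feedback loop and bounds every reference-to-output gain by 2. Without an end absorber, the Nyquist condition lets each WTF approach the unit circle only at $1$, so the product around the loop cannot approach $-1$.

## Appendix. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* With $\rho_{\rm L}=\rho_{\rm R}=1$, formula (10) reads

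$$
T_i=P_i\,\frac{1-Z_{i+1}\cdots Z_{N+1}}{1-Z_1\cdots Z_{N+1}}. \tag{12}
$$

Fix $s_*\in j\mathbb R\cup\{\infty\}$. Put $t=s-s_*$, or $t=1/s$ if $s_*=\infty$. By the quadratic formula, each WTF has a convergent expansion in integer powers of $t^{1/2}$ for small $t$ with $\operatorname{Re}t>0$. By (3), no negative powers occur. This gives the continuous extension.

The extended closed half-plane is compact, and the denominator of (12) has no zero in $\mathbb C_+$. So the system is stable exactly when every $T_i$ is bounded near each $s_*$ at which $Z_1\cdots Z_{N+1}=1$. At such a point all WTFs have modulus one.

Suppose that the $T_i$ are bounded near $s_*$. Then the numerators in (12) vanish there. Hence $Z_{i+1}\cdots Z_{N+1}=1$ at $s_*$ for $i=0,\dots,N$, and so every $Z_k(s_*)=1$.

Conversely, suppose that every $Z_k(s_*)=1$. Since $Z_k\not\equiv1$, we have

$$
1-Z_k=b_kt^{\nu_k}(1+o(1)),\qquad b_k\ne0,\quad \nu_k>0 .
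$$

By (3), $\operatorname{Re}(1-Z_k)>0$ on $\mathbb C_+$, so $\operatorname{Re}(b_ke^{j\nu_k\theta})\ge0$ for all $|\theta|<\pi/2$. A purely imaginary $b_k$ would violate this for small $\theta$ of one sign. Hence $\operatorname{Re}b_k>0$. With $\nu=\min_k\nu_k$, the denominator of (12) equals

$$
t^\nu\Big(\sum_{k:\,\nu_k=\nu}b_k+o(1)\Big),
$$

and the sum is nonzero. Every numerator is $O(|t|^\nu)$, so every $T_i$ is bounded near $s_*$. ∎

*Proof of Corollary 1.* Let $Z_1\cdots Z_{N+1}=1$ at $s_*$, so that all WTFs have modulus one there. If $s_*=0$, they are real and differ from $-1$, because $M(0)\ne-1/4$. They then all equal $1$ and the product is $-1$, a contradiction.

Thus $s_*\ne0$, and every open loop is finite at $s_*$. By (11) and the Nyquist hypothesis, every open loop equals $-1/4$ there. So every WTF equals $-1$ and every $Z_k$ equals $1$, and Theorem 2 applies. ∎
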